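\documentclass[sigconf,nonacm]{acmart}
\usepackage{booktabs}
\usepackage{amsmath}
\usepackage{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\begin{document}

\title{A Short Proof That Many Gumbel-Max Variables Can Be Generated Fast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Gumbel-Max sketch holds $k$ independent weighted samples of a nonnegative
vector, drawn with randomness that all vectors share. Qi et al.\ (WWW 2020)
showed how to compute it in time $O(k\ln k+n^+)$ rather than $O(kn^+)$, where
$n^+$ counts the positive entries. We prove this result by a simpler route. A
recursion lists the random values below one fixed threshold, without sorting
them, and if a register stays empty we compute everything. The proof consists
of one change of variables and two one-line estimates. It uses no Poisson
process, shuffle, moving stop limit or concentration inequality. The algorithm
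is exact, needs $O(k)$ words of memory, and never takes more than $O(kn^+)$
time. A small modification improves the expected time to
$O(k\ln(2\min\{k,n^+\})+n^+)$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

The Gumbel-Max Trick turns weighted sampling into optimization. For a
nonnegative vector $\vec v=(v_1,\ldots,v_n)\ne 0$ and independent variables
$a_{i,j}\sim\mathrm{UNI}(0,1)$, put
\begin{equation}\label{eq:sketch}
s_j(\vec v)=\arg\min_{i:\,v_i>0}\frac{-\ln a_{i,j}}{v_i},
\qquad j=1,\ldots,k.
\end{equation}
Equivalently, $s_j(\vec v)$ maximizes $\ln v_i-\ln(-\ln a_{i,j})$. It equals
$i$ with probability proportional to $v_i$. The tuple
$(s_1(\vec v),\ldots,s_k(\vec v))$ is the \emph{Gumbel-Max sketch} of $\vec v$.

\textbf{Similarity estimation.}
When two vectors are sketched with the same matrix $[a_{i,j}]$, the fraction of
agreeing registers is an unbiased estimate of their probability Jaccard
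similarity~\cite{moulton}. Sharing the matrix is essential, so a fast sampler
for a single distribution does not solve the problem.

\textbf{Graph embedding.}
NodeSketch~\cite{nodesketch} represents each node of a graph by such a sketch of
its neighborhood. Here $k$ may be much larger than the number $n^+$ of positive
entries.

Evaluating~\eqref{eq:sketch} directly takes $\Theta(kn^+)$ time. The main result
of Qi et al.~\cite{qi} is that $O(k\ln k+n^+)$ suffices. Their algorithm,
FastGM, produces each row of the matrix in ascending order, interleaves the
rows, and stops a row once it passes the largest register. Its analysis must
therefore follow many random processes up to a random limit that depends on all
of them.

We show that the order, the interleaving and the random limit can all be
dropped. It is enough to list the entries below a threshold chosen in advance.
The cost is then a count of independent events, and we need only its mean. Our
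contributions are the following.
\begin{itemize}[leftmargin=*]
\item We give a short, self-contained proof of the result of~\cite{qi}, for all
weights and all $k$, through an algorithm that we call \emph{SplitGM}
(Theorem~\ref{thm:main}). It joins two earlier ideas: the top-down construction
of Maddison et al.~\cite{astar}, applied here across the registers of a sketch,
and the treatment of a rare expensive case by Dahlgaard et al.~\cite{fss}.
\item As a supplement, we replace $\ln k$ by $\ln(2n^+)$ for vectors with
$n^+\le k$ (Theorem~\ref{thm:sparse}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem}
states the theorem. Section~\ref{sec:method} contains the algorithm and the
proof. Section~\ref{sec:evaluation} compares the proof with earlier ones, and
Section~\ref{sec:conclusions} concludes.

\section{Related Work}\label{sec:related}

\subsection{Jaccard Similarity Estimation}

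Moulton and Jiang~\cite{moulton} determined the collision probability
of~\eqref{eq:sketch}. Ertl~\cite{probminhash} gave one-pass algorithms for this
sketch, which generate rows in ascending order and maintain the stop limit in a
tree. His bound is $O(n^++k\ln^2k)$ when the input order is unrelated to the
weights. Qi et al.~\cite{qi} obtained $O(k\ln k+n^+)$ with a balls-and-bins
model. The extended version by Zhang et al.~\cite{zhang} generates rows more
simply, using R\'enyi's representation of exponential order statistics and a
Fisher--Yates shuffle, but keeps the search and pruning phases. FastExpSketch,
as described in~\cite{edgesketch}, uses the same kind of generator.

Two analyses of neighboring problems are closer to ours. Dahlgaard et
al.~\cite{fss} sketched unweighted sets, with dependent registers, in expected
time $O(k\ln k+n^+)$. They showed that a register is still empty after this much
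work with probability at most $1/k$, and charged $O(kn^+)$ in that case. We use
the same accounting. Christiani~\cite{dart} computed independent hashes for the
weighted Jaccard similarity by distributing Poisson points among $k$ buckets. He
set a threshold from the total weight and raised it until every bucket was hit.
Ertl's TreeMinHash software~\cite{treeminhash} also estimates its stop limit
from the total weight.

\subsection{Top-Down Sampling}

Maddison et al.~\cite{astar} generated Gumbel variables by drawing their maximum
and its location, splitting the remaining locations in two, and recursing.
Lemma~\ref{lem:law} is the finite, equal-weight case of their construction, and
we prove it in full. The resulting tree is a Cartesian tree~\cite{vuillemin}.
In~\cite{astar}, and in the seeded version in~\cite{moulton}, the construction
runs over the items being sampled. We run it over the $k$ registers, once for
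each item.

\section{Problem Formulation}\label{sec:problem}

Let $N^+=\{i:v_i>0\}$, $n^+=|N^+|\ge1$ and $v_i^*=v_i/\sum_l v_l$. The input is
the list of pairs $(i,v_i)$ with $i\in N^+$. We write $[k]=\{1,\ldots,k\}$, and
$\mathrm{EXP}(\lambda)$ for the exponential distribution of rate $\lambda$. Ties
in~\eqref{eq:sketch} have probability zero and are broken by input order.

We use the model implicit in~\cite{qi}. Operations on real numbers, including
logarithms, take constant time. A seeded generator supplies uniform random reals
and integers in constant time. Its draws are independent, except that reusing a
seed reproduces the same draws.

The result of~\cite{qi} is not displayed there as a theorem. It asserts that the
sketch of the direct method can be generated, with no change in distribution, in
time $O(k\ln k+n^+)$. We prove it in the following precise form.

\begin{theorem}\label{thm:main}
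For all $n,k\ge1$, the seeded generator defines a matrix $[a_{i,j}]$ of
independent $\mathrm{UNI}(0,1)$ variables, the same for all inputs, with the
following property. For every nonnegative $\vec v\ne0$, SplitGM returns exactly
the sketch~\eqref{eq:sketch} in expected time $O(k\ln k+n^+)$. It needs no
preprocessing, and in the worst case it uses $O(kn^+)$ time and $O(k)$ words of
working memory.
\end{theorem}

In particular, the sketches of any collection of vectors have the same joint
distribution as under the direct method. The time bound also holds with high
probability; see the end of Section~\ref{sec:complexity}.

\section{Our Method}\label{sec:method}

We first explain the threshold, then construct the matrix, and finally give the
algorithm and bound its cost.

\subsection{Basic Idea}

Normalizing $\vec v$ does not change its sketch. Our task is thus to locate the
minimum of each column of the matrix
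\[
b_{i,j}=\frac{-\ln a_{i,j}}{v_i^*},\qquad i\in N^+,\ j\in[k].
\]
On average, at most $2k\ln k$ of its entries lie below $2\ln k$, and with
probability at least $1-1/k$ they include every column minimum. To list the
small entries of a row, we look at its minimum. If that is too large, there is
nothing to list. Otherwise we report it and repeat on its left and on its right.
We therefore build each row starting from its minimum.

\subsection{A Building Block of SplitGM}

For each $i$ and each nonempty interval $I\subseteq[k]$, represented by its
endpoints, the seed $(i,I)$ gives two independent variables:
\[
X_{i,I}\sim\mathrm{EXP}(|I|),\qquad J_{i,I}\ \text{uniform on } I.
\]
The first is $-(\ln u)/|I|$ for a uniform draw $u$. Let $I_-$ and $I_+$ be the
parts of $I$ strictly to the left and to the right of $J_{i,I}$. Define a vector
$E_i^I$, indexed by $I$, by
\begin{equation}\label{eq:rec}
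E_i^I=X_{i,I}+\bigl(E_i^{I_-},\,0,\,E_i^{I_+}\bigr),
\end{equation}
where the scalar is added to every coordinate and $E_i^\emptyset$ is the empty
vector. Thus $E_i^I$ has minimum $X_{i,I}$, attained at $J_{i,I}$, and it
depends only on the seeds $(i,I')$ with $I'\subseteq I$.

\begin{lemma}\label{lem:law}
The coordinates of $E_i^I$ are independent $\mathrm{EXP}(1)$ variables.
\end{lemma}

\begin{proof}
We use induction on $m=|I|$, the case $m=0$ being empty. Given $J_{i,I}=c$, the
terms $X_{i,I}$, $E_i^{I_-}$ and $E_i^{I_+}$ use disjoint sets of seeds. By
induction, their joint density is $me^{-mx}\prod_{j\ne c}e^{-w_j}$ for
$x,w_j>0$. The substitution $t_c=x$, $t_j=x+w_j$ has Jacobian $1$. Its image is
the set of $t\in(0,\infty)^I$ whose unique smallest coordinate is $t_c$. On this
set, $E_i^I$ therefore has density
\[
\frac1m\cdot me^{-mt_c}\prod_{j\ne c}e^{-(t_j-t_c)}
=\prod_{j\in I}e^{-t_j},
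\]
where $1/m$ is the probability that $J_{i,I}=c$. These $m$ sets partition
$(0,\infty)^I$ up to a null set.
\end{proof}

Write $E_i^{[k]}=(E_{i,1},\ldots,E_{i,k})$ and set $a_{i,j}=e^{-E_{i,j}}$.
Different rows use different seeds. Hence the $a_{i,j}$ are independent
$\mathrm{UNI}(0,1)$ variables, defined without reference to $\vec v$, and the
entries $b_{i,j}=E_{i,j}/v_i^*\sim\mathrm{EXP}(v_i^*)$ are independent. The
matrix is never stored.

\subsection{Our Method SplitGM}

\begin{algorithm}[t]
\SetKwFunction{Visit}{Visit}
\SetKwProg{Proc}{Procedure}{}{}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{$k$ and the pairs $(i,v_i)$, $i\in N^+$}
\Output{$(s_1,\ldots,s_k)$}
\BlankLine
compute $\sum_i v_i$;\quad $(y_1,\ldots,y_k)\gets(\infty,\ldots,\infty)$\;
\lForEach{$i\in N^+$}{\Visit{$i,[k],0,2\ln k$}}
\If{some $y_j=\infty$}{
  \lForEach{$i\in N^+$}{\Visit{$i,[k],0,\infty$}}
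}
\BlankLine
\Proc{\Visit{$i,I,x,\tau$}}{
  \lIf{$I=\emptyset$}{\Return}
  $x\gets x+X_{i,I}$;\quad $c\gets J_{i,I}$;\quad $b\gets x/v_i^*$\;
  \lIf{$b>\tau$}{\Return}
  \lIf{$b<y_c$}{$(y_c,s_c)\gets(b,i)$}
  \Visit{$i,I_-,x,\tau$};\quad \Visit{$i,I_+,x,\tau$}\;
}
\caption{SplitGM.\label{alg:split}}
\end{algorithm}

Algorithm~\ref{alg:split} makes one pass over the rows with threshold
$\tau=2\ln k$. If a register is still empty, it makes a second pass with
$\tau=\infty$. We say that a call to \texttt{Visit} \emph{reports} the entry
$(i,c)$ if it reaches the comparison with $y_c$.

On entry to each call, $(E_{i,j})_{j\in I}=x+E_i^I$. This holds for $I=[k]$ and
$x=0$, and~\eqref{eq:rec} passes it on to both recursive calls. So the value $b$
equals $b_{i,c}$, the smallest entry of row $i$ on $I$, and an interval is
abandoned only when all its entries exceed $\tau$. Consequently, \emph{a pass
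reports exactly the entries $b_{i,j}\le\tau$, each once.}

If a pass reports any entry of column $j$, it also reports the minimum of that
column, so register $j$ ends with the right index. If the first pass misses a
column, the second reports the whole matrix. In either case the output
is~\eqref{eq:sketch}.

\subsection{Complexity}\label{sec:complexity}

\textbf{Space Complexity.}
The registers take $2k$ words. The recursion has depth at most $k+1$ and uses
$O(1)$ words per level.

\textbf{Time Complexity.}
Each call takes constant time apart from its recursive calls, and all other work
takes $O(k+n^+)$ time. Each report creates two calls, so a pass with $r$ reports
makes $n^++2r$ calls. As $r\le kn^+$, a pass never makes more than $3kn^+$
calls. This gives the worst-case bound.

Let $Z$ be the number of reports in the first pass, and let $F$ be the event
that the second pass is run. Since $\sum_i v_i^*=1$ and $\tau=2\ln k$,
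\begin{align}
\mathbb E(Z)&=k\sum_{i\in N^+}\bigl(1-e^{-\tau v_i^*}\bigr)
  \le k\tau=2k\ln k,\label{eq:count}\\
P(F)&\le k\prod_{i\in N^+}e^{-\tau v_i^*}=ke^{-\tau}=1/k.\label{eq:empty}
\end{align}
The expected number of calls is therefore at most
\[
n^++2\,\mathbb E(Z)+3kn^+P(F)\le4(k\ln k+n^+).
\]
This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\smallskip
\textbf{Remark.}
The analysis in~\cite{qi} is phrased in terms of high probability, and that form
follows as well. Let $k\ge2$ and $\tau=\lambda\ln k$ for any constant
$\lambda\ge2$. Since $Z$ is a sum of independent indicators,
$\mathbb E(2^Z)\le e^{\mathbb E(Z)}\le e^{k\tau}$. Markov's inequality gives
$P(Z\ge3k\tau)\le(e/8)^{k\tau}\le e^{-\tau}$. Together with
$P(F)\le ke^{-\tau}$, this shows that the time is $O(k\ln k+n^+)$ with
probability at least $1-2k^{1-\lambda}$.

\subsection{An Extension to Sparse Vectors}

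This subsection is not needed for Theorem~\ref{thm:main}. Since the recursion
works on intervals of registers, the second pass can skip those that are already
settled. This allows a lower threshold.

\begin{theorem}\label{thm:sparse}
With the same matrix $[a_{i,j}]$, the sketch can be computed in expected time
$O(k\ln(2\min\{k,n^+\})+n^+)$.
\end{theorem}

\begin{proof}
Write $d=n^+$. By Theorem~\ref{thm:main} we may assume $d\le k$. Run the first
pass with $\tau=2\ln d$, and let $D$ be the set of registers it leaves empty. As
in~\eqref{eq:count} and~\eqref{eq:empty}, we have $\mathbb E(Z)\le2k\ln d$ and
$P(j\in D)=d^{-2}$ for each $j$.

In the second pass, return at once from any call with $I\cap D=\emptyset$. This
test takes constant time once the prefix counts of $D$ have been computed, in
$O(k)$ time. Every entry of a column in $D$ is still reported, so the output is
correct.

Suppose the second pass reports $(i,c)$ from an interval $I$. Then $I$ meets
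$D$, and $E_{i,c}$ is the minimum of row $i$ on $I$. So at least one of two
events occurs.
\begin{itemize}[leftmargin=*]
\item Some $j\in D$ has $|j-c|<d$. This has probability at most
$2d\cdot d^{-2}$.
\item One of the windows $\{c-d,\ldots,c\}$ and $\{c,\ldots,c+d\}$ lies in
$[k]$, and row $i$ attains its minimum on that window at $c$. By symmetry, this
has probability at most $2/(d+1)$.
\end{itemize}
Each of the $kd$ entries is thus reported with probability at most $4/d$. The
second pass makes at most $d+8k$ calls in expectation.
\end{proof}

The window argument is of the kind used to analyze randomized search
trees~\cite{treaps}.

\section{Evaluation}\label{sec:evaluation}

Our aim is a simpler proof, so we compare arguments. We have run no experiments
and make no claim about speed in practice.

\textbf{Comparison with FastGM.}
The row generator of~\cite{qi} rests on Poisson splitting, geometric and Gamma
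variables, and a shuffle. That of~\cite{zhang} rests on R\'enyi's representation
and a shuffle. Lemma~\ref{lem:law} replaces these tools and quotes none of them.
For the running time, \cite{qi} applies Chebyshev's inequality to a maximum of
$k$ exponentials and compares the result with the mean arrival times in the
rows. Lines~\eqref{eq:count} and~\eqref{eq:empty} replace this step. They also
bound the quantity at the center of that analysis. The number of entries not
exceeding the final stop limit $\max_j\min_i b_{i,j}$ is at most $Z$ outside
$F$, so its mean is at most $2k\ln k+n^+$.

To turn such a count into a running time, FastGM must also pay for scanning the
rows, updating the stop limit, and keeping a permutation for each row. Those
permutations alone cost $\Theta(kn^+)$ unless they are initialized lazily, as
in~\cite{probminhash}. We do not analyze that pseudocode. SplitGM has none of
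these costs, so counting its reports accounts for its running time.

\textbf{Comparison with threshold arguments.}
Christiani's bucket argument~\cite[Theorem~3]{dart} can be adapted to the
present problem, and this is the shortest other route we know. It needs a
simulated Poisson process, the splitting theorem, and a series over an unbounded
number of rounds. The cost of a round is also dependent on the event that the
round is reached. In our construction a row has exactly $k$ entries, so there is
a single fallback of deterministic cost. The analysis of Dahlgaard et
al.~\cite{fss} shares this advantage, but their sketch has neither weights nor
independent registers. Recursion~\eqref{eq:rec} supplies both.

\section{Conclusions and Future Work}\label{sec:conclusions}

The $O(k\ln k+n^+)$ bound for Gumbel-Max sketches follows from building each row
from its minimum and cutting it at a fixed threshold. The same recursion gives a
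better bound when $n^+=k^{o(1)}$. Like FastGM in~\cite{qi}, our method uses the
total weight, so it is not a one-pass streaming algorithm. We leave open whether
the exact sketch can be computed in expected time $O(k+n^+)$ in this model.

\begin{thebibliography}{99}

\bibitem{qi}
Y.~Qi, P.~Wang, Y.~Zhang, J.~Zhao, G.~Tian, and X.~Guan.
Fast generating a large number of Gumbel-Max variables.
In \emph{WWW}, 2020. arXiv:2002.00413.

\bibitem{moulton}
R.~Moulton and Y.~Jiang.
Maximally consistent sampling and the Jaccard index of probability
distributions. arXiv:1809.04052, 2018.

\bibitem{nodesketch}
D.~Yang, P.~Rosso, B.~Li, and P.~Cudr\'e-Mauroux.
NodeSketch: Highly-efficient graph embeddings via recursive sketching.
In \emph{KDD}, 2019.

\bibitem{astar}
C.~J. Maddison, D.~Tarlow, and T.~Minka.
A* sampling. In \emph{NIPS}, 2014. arXiv:1411.0030.

\bibitem{fss}
S.~Dahlgaard, M.~B.~T. Langhede, J.~B.~T. Houen, and M.~Thorup.
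Fast similarity sketching. arXiv:1704.04370.
Preliminary version in \emph{FOCS}, 2017.

\bibitem{probminhash}
O.~Ertl.
ProbMinHash -- a class of locality-sensitive hash algorithms for the
(probability) Jaccard similarity. arXiv:1911.00675, 2019.

\bibitem{zhang}
Y.~Zhang, P.~Wang, Y.~Qi, K.~Cheng, J.~Zhao, G.~Tian, and X.~Guan.
Fast Gumbel-Max sketch and its applications. arXiv:2302.05176, 2023.

\bibitem{edgesketch}
J.~Lemiesz, D.~Yang, and P.~Cudr\'e-Mauroux.
EdgeSketch: Efficient analysis of massive graph streams.
arXiv:2602.18957, 2026.

\bibitem{dart}
T.~Christiani.
DartMinHash: Fast sketching for weighted sets. arXiv:2005.11547, 2020.

\bibitem{treeminhash}
O.~Ertl.
TreeMinHash. Software, \url{https://github.com/oertl/treeminhash}.

\bibitem{vuillemin}
J.~Vuillemin.
A unifying look at data structures.
\emph{Communications of the ACM}, 23(4):229--239, 1980.

\bibitem{treaps}
R.~Seidel and C.~R. Aragon.
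Randomized search trees. \emph{Algorithmica}, 16:464--497, 1996.

\end{thebibliography}

\end{document}
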